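# The Folk Theorem under Nested Cumulative Prospect Theory: Betting and Social Isolation in Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Markov games with nested cumulative prospect theory (CPT), agents distort probabilities at every step. We characterize the equilibrium values of patient agents in such games, with no convexity assumption on their preferences. When actions are observed, each feasibility constraint of the classical folk theorem disappears exactly when the agents it involves can make a profitable one-period bet. If the agents weight rare events with different exponents, all of them can be arbitrarily close to their best values at once, even in a constant-sum game. With three or more agents, the classical folk theorem holds if and only if every agent is risk-neutral. We also prove that loss aversion causes social isolation through a sharp transition. Above a critical coefficient, isolation is the only equilibrium of a sufficiently noisy participation game, at every discount factor. Below it, patient agents on a connected network cooperate under arbitrarily noisy monitoring. For $N$ agents with utility exponent $\alpha$ and weighting exponent $\chi\ne\alpha$, the critical coefficient has order $N^{1-\min(\alpha,\chi)}$.

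**Keywords:** Markov Games, Cumulative Prospect Theory, Folk Theorem, Aggregative Games, Loss Aversion

## 1 Introduction

Risk-sensitive multi-agent reinforcement learning aims to predict how agents with human-like attitudes to risk interact over time. Ghaemi et al. [10] introduced network aggregative Markov games (NAMGs) with nested CPT for this purpose. They study convergence to a subjective Markov perfect equilibrium under convexity and strong monotonicity assumptions, which they note are hard to verify. Their experiments suggest that subjective equilibria differ from risk-neutral ones, and that loss-averse agents isolate themselves.

This leaves two questions about the model itself. What can nested CPT agents achieve in equilibrium? When does loss aversion force isolation? For risk-neutral agents, the folk theorem answers the first question: patient agents attain the feasible and individually rational payoffs [6, 9]. We obtain its counterpart for nested CPT and use it to answer the second.

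**CPT Background.** CPT [24] weights cumulative probabilities nonlinearly and treats losses more severely than gains. The nested formulation [16] applies this evaluation in every period. CPT reacts to small risks at first order [20], and this drives our results. A lottery of size $1-\gamma$ on normalized continuation values matters as much as a whole period's reward, where $\gamma$ is the discount factor. Patient agents can therefore gain from bets on their own future, and they pay a nonvanishing price for noisy incentives.

**Contributions.** The results cover general finite Markov games, and hence NAMGs. As in [10], agents also weight the probabilities of their own mixed actions.

- We characterize the limit set of equilibrium values under any public monitoring (Theorem 1), and show how one-period bets determine its shape when actions are observed (Theorem 2).
- For agents with distinct tail exponents, this set is the whole box between the minmax values and the best values (Corollary 1). For $N\ge3$, only risk neutrality preserves the classical folk theorem (Corollary 2).
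- Under conventional CPT preferences, values do not restrict behavior. Any stationary joint policy can be followed for an exponentially long time, with any interior value vector (Theorem 3).
- We prove a sharp threshold in loss aversion for social isolation (Theorem 4) and determine its growth with the number of agents (Theorem 5).

**Remark 1** (*Application*). Subjective values are a natural objective when designing environments for human agents. Our results show a danger in this. All agents can value an equilibrium almost at its maximum while their realized rewards stay below their minmax values.

## 2 Related Works

Nested CPT has been studied in games with level-$k$ agents [23] and in NAMGs [10]. Phade and Anantharam [19] showed that a one-shot CPT game can lack an equilibrium when agents weight their own randomization. Three other lines of work are relevant.

- **Limit sets.** Self-generation is due to Abreu, Pearce and Stacchetti [1]. The description of limit payoffs by directional scores is due to Fudenberg and Levine [7], and to Hörner et al. [13] for Markov games. These works assume expected utility. Theorem 1 extends their characterization, using a steering argument in the style of Blackwell [4].
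- **Gains from preferences.** Unequal discounting [15] and recursive utility [14] can enlarge the feasible set of a repeated game. Kochov and Song [14], the closest work we know, also obtain an anti-folk result. Their mechanisms are endogenous impatience and attitudes to serial correlation. Profitable *static* bets between non-expected-utility agents are well known [2, 3, 11].
- **Limits to cooperation.** Noise restricts risk-neutral agents when it is large relative to their patience [18, 22], but patience restores cooperation under rank conditions [8]. Compte and Postlewaite [5] show that efficiency fails if incentives must hold for a whole ball of monitoring structures.

**Remark 2** (*Motivation*). Since equilibria can fail to exist in a single period, Markov perfect equilibria can fail to exist as well. We therefore allow dependence on public history. Every Markov perfect equilibrium belongs to this class, so our upper bounds and our isolation result apply to it.

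## 3 Preliminaries

### 3.1 Cumulative Prospect Theory

All lotteries take finitely many values. Let $w^\pm$ be continuous increasing bijections of $[0,1]$, and let $\alpha\in(0,1]$ and $\lambda>0$. Define

$$G(X)=\int_0^\infty w^+(\mathbb P(X>t))\,d(t^\alpha),\qquad L(X)=\int_0^\infty w^-(\mathbb P(X<-t))\,d(t^\alpha),$$

and $\mathbb{CPT}[X]=G(X)-\lambda L(X)$. Since $G$ and $L$ are Choquet integrals of $X_+^\alpha$ and $X_-^\alpha$,

$$|G(X)-G(X')|,\ |L(X)-L(X')|\le\|X-X'\|_\infty^\alpha. \tag{1}$$

The map $m\mapsto\mathbb{CPT}[X-m]$ is continuous and strictly decreasing. We define the *certainty equivalent* $\rho(X)$ by

$$\mathbb{CPT}[X-\rho(X)]=0. \tag{2}$$

Thus the reference point is the agent's own valuation, as in [12, 17, 21].

If $\alpha=\lambda=1$ and $w^-(p)=1-w^+(1-p)$, then $\rho$ is the Choquet integral with weighting $w^+$. We call such an agent *rank-dependent*. The conventional weighting functions are

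$$w_\chi(p)=\frac{p^\chi}{(p^\chi+(1-p)^\chi)^{1/\chi}},\qquad \chi\in[1/2,1].$$

Sections 4, 5 and 7 allow any certainty equivalents with the following properties.

**Assumption 1.** For each agent $i$, $\rho_i(X)$ depends only on the law of $X$, is nondecreasing in $X$, and is continuous in the probabilities of the outcomes. It satisfies $\rho_i(aX+b)=a\rho_i(X)+b$ for $a\ge0$. The function $g_i(p)=\rho_i(\mathrm{Bernoulli}(p))$ is strictly increasing.

Definition (2) satisfies this assumption, with

$$\frac{g(p)}{1-g(p)}=\left(\frac{w^+(p)}{\lambda w^-(1-p)}\right)^{1/\alpha}. \tag{3}$$

Every such $\rho_i$ is 1-Lipschitz in the supremum norm. For a random vector $Z$, we write $\rho(Z)=(\rho_i(Z_i))_i$.

### 3.2 Markov Games with Public Signals

There are $N\ge2$ agents, a finite state set $S$, a finite joint action set $A=\prod_iA_i$, and rewards $|r_i(s,a)|\le R$. In an NAMG, $r_i$ depends on $a_{-i}$ through $\sigma_i=\sum_{j\ne i}\omega_{ij}a_j$.

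In each period the agents draw their actions independently. A signal $y$ from a finite set and the next state $s'$ are drawn from $P(y,s'\mid s,a)$. An independent public coin $\xi$ is also drawn, and $o=(y,s',\xi)$ is announced.

A history consists of the initial state and the announcements so far. A *profile* assigns mixed actions and a finitely supported coin law to every history, including those of probability zero.

### 3.3 Nested CPT Objective

The normalized value of a profile is the unique bounded solution of

$$V_i(h)=\rho_i\big[(1-\gamma)r_i(s,a)+\gamma V_i(h,o)\big], \tag{4}$$

where $s$ is the current state and $\gamma\in(0,1)$. Existence and uniqueness follow by contraction.

A profile is an *equilibrium* if no agent can increase its value at any history by changing its own strategy. This is perfect public equilibrium, which is subgame perfection when actions are observed. Let $\mathcal E_\gamma(s)$ be the set of equilibrium value vectors from state $s$, and let $\mathcal E_\gamma=\bigcap_s\mathcal E_\gamma(s)$.

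**Remark 3** (*Reference point*). For rank-dependent agents and nonnegative rewards, (4) is the recursion of [10] with linear utility, scaled by $1-\gamma$. With curvature or loss aversion it differs, because [10] fixes the reference point at zero. Some change is needed to obtain a well-defined value. For $\alpha<1$, one state and zero reward, the equation $V=\mathbb{CPT}[\gamma V]$ already has three solutions.

## 4 Equilibrium Values of Patient Agents

A *plan* at state $s$ consists of mixed actions $\pi$, a coin law, and transfers $x(o)\in\mathbb R^N$. Its payoff is $U=\rho[r(s,a)+x(o)]$. It is *enforceable* if no agent $i$ can increase $U_i$ by changing $\pi_i$.

Transfers are paid only through future play. Put $\beta=(1-\gamma)/\gamma$, and update a *promise* $v_t\in\mathbb R^N$ by

$$v_{t+1}=v_t+\beta\,(v_t+x(o)-U). \tag{5}$$

**Lemma 1.** *Assign an enforceable plan to every history. If the promises (5) are bounded over all histories, the profile is an equilibrium whose values are the promises. Every equilibrium arises in this way, with $x(o)=\gamma V(h,o)/(1-\gamma)$ and $U=V(h)/(1-\gamma)$.*

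*Proof.* Equation (5) gives

$$(1-\gamma)r+\gamma v_{t+1}=v_t+(1-\gamma)(r+x-U).$$

By Assumption 1, the promises solve (4). By enforceability, the operator (4) of any deviating strategy maps the deviator's promise function to a function that is no larger. Iterating this monotone contraction shows that the deviation is unprofitable. For the converse, consider deviations at a single history. ∎

A family of enforceable plans, one for each state, *certifies* $\kappa$ in direction $\mu\in\mathbb R^N\setminus\{0\}$ if some $b:S\to\mathbb R$ satisfies

$$\mu\cdot x_s(y,s',\xi)\le b(s'),\qquad \mu\cdot U_s\ge\kappa+b(s) \tag{6}$$

for all $s,y,s',\xi$. The *score* $k(\mu)$ is the supremum of the certified numbers. Define

$$K=\{v:\ \mu\cdot v\le k(\mu)\text{ for all }\mu\ne0\}.$$

The score is positively homogeneous. It is also lower semicontinuous, because a family that certifies $\kappa$ for $\mu$ certifies $\kappa-O(|\mu-\mu'|)$ for $\mu'$.

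**Theorem 1** (Limit set). *Under Assumption 1, $\mathcal E_\gamma\subseteq K$ for every $\gamma$. Every compact $Q\subset\operatorname{int}K$ is contained in $\mathcal E_\gamma$ for all $\gamma$ close to 1. The equilibrium with value $v\in Q$ can be chosen so that its values at all histories are within $O(1-\gamma)$ of $v$.*

*Proof.* Let $v\in\mathcal E_\gamma$ and fix $\mu$. Put $m(s)=\sup\{\mu\cdot u:u\in\mathcal E_\gamma(s)\}\ge\mu\cdot v$. From each $s$, choose an equilibrium with $\mu\cdot V\ge m(s)-(1-\gamma)\varepsilon$. By Lemma 1, their first-period plans satisfy (6) with $b=\gamma m/(1-\gamma)$ and $\kappa=\mu\cdot v-\varepsilon$. Hence $v\in K$.

For the second claim, choose $\delta>0$ such that $k(\mu)\ge\mu\cdot v+5\delta$ for all $v\in Q$ and all unit vectors $\mu$. For each unit $\mu$, take a family that certifies $\max_{v\in Q}\mu\cdot v+4\delta$. The vectors $d=v+x_s(o)-U_s$, with $v\in Q$, are bounded and satisfy $\mu\cdot d\le-4\delta+b(s')-b(s)$. Therefore

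$$\mu'\cdot d\le-3\delta+b(s')-b(s) \tag{7}$$

for all $\mu'$ in a neighborhood of $\mu$.

Finitely many of these neighborhoods cover the unit sphere. Let $D$ bound $|d|$ and $\max b-\min b$ for the corresponding families, and fix an integer $n\ge D/\delta$. The agents use Algorithm 1.

> **Algorithm 1: Promise Steering**
>
> 1. Set $v_0=v$.
> 2. Let $\mu'$ be the unit vector in the direction of $v_t-v$, or any unit vector if $v_t=v$.
> 3. Select a family whose neighborhood contains $\mu'$.
> 4. Use its plans for $n$ periods, updating the promise by (5). Return to step 2.

Put $z_t=(v_t-v)/\beta$, so that $z_{t+1}=(1+\beta)z_t+d_t$. Consider a block that starts at $z$, and let $\Delta$ be the sum of its vectors $d_t$. Summing (7) gives $z\cdot\Delta\le-2\delta n|z|$ along every history. Hence

$$|z+\Delta|^2\le|z|^2-4\delta n|z|+n^2D^2.$$

It follows that $|z+\Delta|\le|z|-\delta n$ whenever $|z|\ge R_0:=\max\{nD^2/(2\delta),\delta n\}$.

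Let $R_1=R_0+nD+\delta n$ and suppose $|z|\le R_1$. For small $\beta$, we have $|z_t|\le2(R_1+nD)$ throughout the block. The remaining term $\beta\sum z_t$ then has norm at most $\delta n$, after decreasing $\beta$ if necessary. So the block ends with norm at most $|z|$ if $|z|\ge R_0$, and at most $R_1$ otherwise.

By induction, $|v_t-v|\le2\beta(R_1+nD)$ at all histories. Lemma 1 completes the proof. ∎

## 5 The Nested CPT Folk Theorem

A direction $\mu$ *admits a bet* if some random vector $Z$ satisfies

$$\mu\cdot Z\le0\ \text{ surely},\qquad \mu\cdot\rho(Z)>0.$$

This property depends on the preferences and not on the game. By rescaling the coordinates of $Z$, it depends only on the sign pattern of $\mu$. It persists when a zero coordinate of $\mu$ becomes nonzero, since that agent can be given $Z_i=0$. By monotonicity, the coordinate directions $\pm e_i$ admit no bet.

**Lemma 2.** *If $\mu$ admits no bet, then $k(\mu)\le\max_{s,a}\mu\cdot r(s,a)$.*

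*Proof.* Call the maximum $m$. Given (6), take $s$ maximizing $b$. Then $\mu\cdot(r+x_s)\le m+b(s)$ surely. Translation invariance and the absence of a bet give $\mu\cdot U_s\le m+b(s)$. Hence $\kappa\le m$. ∎

In particular, $K$ is compact and convex. If it has nonempty interior, Theorem 1 shows that $\mathcal E_\gamma\to K$ in Hausdorff distance.

### 5.1 Equilibrium Values

**Assumption 2.** Actions are observed, that is, $y=a$. Every stationary pure joint policy induces an irreducible chain on $S$.

Define the best-case and minmax operators of agent $i$ by

$$\overline T_if(s)=\max_\pi\rho_i[r_i(s,a)+f(s')],\qquad \underline T_if(s)=\min_{\pi_{-i}}\max_{\pi_i}\rho_i[r_i(s,a)+f(s')],$$

where $\pi$ ranges over independent mixed actions.

**Lemma 3.** *Let $T$ be either operator and let $f_\gamma=T(\gamma f_\gamma)$. Under Assumptions 1 and 2, there are $\hat v\in\mathbb R$ and $f:S\to\mathbb R$ with $Tf=\hat v+f$, and $(1-\gamma)f_\gamma(s)\to\hat v$ for every $s$. Moreover, $Tb\ge\kappa+b$ implies $\kappa\le\hat v$, and $Tb\le\kappa+b$ implies $\kappa\ge\hat v$.*

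*Proof.* Put $m=\max f_\gamma$ and $D=m-f_\gamma$. Then $(1-\gamma)|m|\le R$. At each $s$, the mixed actions attaining $T(\gamma f_\gamma)(s)$ give probability at least $1/|A|$ to some joint action $a^s$.

Every possible successor $s'$ of $(s,a^s)$ thus has probability at least some $p_0>0$ that depends only on the game. With $\theta=1-g_i(1-p_0)>0$, monotonicity gives

$$f_\gamma(s)\le R+\gamma m-\gamma\theta D(s'),\qquad\text{so}\qquad\gamma\theta D(s')\le2R+D(s).$$

The policy $s\mapsto a^s$ is irreducible and $\min D=0$. Hence $D$ is bounded uniformly over $\gamma\ge1/2$. Every limit point $(\hat v,f)$ of $((1-\gamma)m,-D)$ as $\gamma\to1$ satisfies $Tf=\hat v+f$.

The two comparison claims follow by evaluating at a maximizer and a minimizer of $b-f$, respectively. They show that $\hat v$ is unique, which proves convergence. ∎

Denote the two constants by $\overline v_i$ and $\underline v_i$, and let $B=\prod_i[\underline v_i,\overline v_i]$.

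**Theorem 2** (Nested CPT folk theorem). *Under Assumptions 1 and 2:*

1. *$k(\mu)=+\infty$ if and only if $\mu$ admits a bet.*
2. *$k(e_i)=\overline v_i$ and $k(-e_i)=-\underline v_i$.*
3. *If there is one state, then*
$$K=\{v\in B:\ \mu\cdot v\le\max_a\mu\cdot r(a)\text{ for every }\mu\text{ that admits no bet}\}.$$

*Proof.* Suppose $\mu$ has at least two nonzero coordinates. Let $Z$ be a function of the coin with $\mu\cdot Z\le0$, and let $M>0$. At state $s$, prescribe any pure joint action $a^s$, with the following transfers.

- If everyone conforms, $x=MZ$.
- If only agent $i$ deviates, $x_i=-M\|Z\|_\infty-2R$. One other coordinate in the support of $\mu$ is chosen so that $\mu\cdot x=0$, and the rest are zero.
- Otherwise, $x=0$.

Every outcome of a deviation is at most every outcome of conforming. The plan is therefore enforceable, also against mixed deviations. Taking $b=0$ gives

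$$k(\mu)\ge\min_s\mu\cdot r(s,a^s)+M\,\mu\cdot\rho(Z). \tag{8}$$

If $Z$ is a bet, let $M\to\infty$. Together with Lemma 2, this proves part 1.

For part 2, take $f$ from Lemma 3 and mixed actions attaining $Tf(s)$. Set $x_i=f(s')$ and $x_j=-r_j(s,y)$ for $j\ne i$. Agent $i$ plays a best response. Every other agent has total payoff zero, whatever it does. Taking $b=f$ for $\overline T_i$ and $b=-f$ for $\underline T_i$ gives the two lower bounds.

Conversely, (6) in direction $e_i$ implies $\overline T_ib\ge\kappa+b$. In direction $-e_i$, (6) and enforceability imply $\underline T_i(-b)\le-\kappa-b$. Lemma 3 gives the two upper bounds.

For part 3, let $\mu$ admit no bet and have at least two nonzero coordinates. Then (8) with $Z=0$ and Lemma 2 give $k(\mu)=\max_a\mu\cdot r(a)$. The coordinate directions give $B$, and the remaining directions impose no constraint. ∎

Say that agent $i$ has *tail index* $\tau_i$ if $g_i(p)$ and $1-g_i(1-p)$ are both $\Theta(p^{\tau_i})$ as $p\to0$. A risk-neutral agent has index 1. A rank-dependent agent with weighting $w_\chi$ has index $\chi$. By (3), a CPT agent with $w^\pm=w_\chi$ has index $\chi/\alpha$, whatever its loss aversion.

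**Corollary 1** (No feasibility constraint). *Suppose Assumptions 1 and 2 hold, the tail indices are pairwise distinct, and $\underline v_i<\overline v_i$ for all $i$. Then equilibria exist for all $\gamma$ close to 1, and $\mathcal E_\gamma(s)\to B$ for every $s$. If $N\ge3$ and each agent has at least two actions, no public coin is needed.*

*Proof.* Suppose $\mu_i\mu_j\ne0$ and $\tau_i<\tau_j$. For an event $E$ of probability $p$, set $Z_i=\mathbf 1_E/\mu_i$ and $Z_j=-\mathbf 1_E/\mu_j$, with the other coordinates zero. Then $\mu\cdot Z=0$ and

$$\mu\cdot\rho(Z)\ge\min\{g_i(p),1-g_i(1-p)\}-\max\{g_j(p),1-g_j(1-p)\}>0$$

for small $p$. Theorem 2 gives $K=B$, so Theorem 1 yields every interior point of $B$.

For the reverse inclusion, fix an equilibrium. Let $\varphi(s)$ and $\psi(s)$ be the supremum and infimum of $V_i/(1-\gamma)$ over histories ending at $s$. Then $\varphi\le\overline T_i(\gamma\varphi)$ and $\psi\ge\underline T_i(\gamma\psi)$. Iterating and applying Lemma 3 places all values within $o(1)$ of $B$.

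To remove the coin, let a third agent $l$ play a designated action with probability $p$, and let $E$ be the event that it does so. Prescribe pure actions for the others. When they conform, set $x=MZ-r(s,y)$, and punish their deviations as before. Agent $l$ has total payoff zero under every action, so the plan is enforceable. With $b=R\|\mu\|_1$, it certifies arbitrarily large numbers as $M\to\infty$. The plans for $\pm e_i$ use no coin either, so Algorithm 1 needs none. ∎

For example, consider repeated matching pennies with rewards 0 and 1. Let one agent be risk-neutral and the other rank-dependent with weighting $w_{0.69}$. Their rewards always sum to 1, yet there are equilibria whose values tend to $(1,1)$.

### 5.2 Equilibrium Behavior

We next ask what an observer who uses the true probabilities can see.

**Theorem 3** (Arbitrary behavior). *Suppose Assumptions 1 and 2 hold and each function $g_i(p)-p$ takes both signs. Let $v\in\operatorname{int}K$ and let $\phi:S\to A$ be any joint policy. There is $c>0$ such that, for all $\gamma$ close to 1, some equilibrium with value $v$ follows $\phi$ for the first $e^{c/(1-\gamma)}$ periods with probability at least $1-e^{-c/(1-\gamma)}$.*

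The condition on $g_i$ holds whenever the tail index differs from 1.

*Proof.* Choose $\delta$ so that the closed cube of radius $2\delta$ around $v$ lies in $\operatorname{int}K$. Choose $p_i,q_i$ and $M$ such that

$$M(g_i(p_i)-p_i)\ge2R+1,\qquad M(q_i-g_i(q_i))\ge2R+1.$$

While $\|v_t-v\|_\infty\le\delta$, prescribe $\phi(s_t)$. An agent that conforms receives the transfer $M\mathbf 1_{E_i}$. Here $E_i$ is a coin event of probability $p_i$ if $v_{t,i}\ge v_i$, and of probability $q_i$ otherwise. An agent that deviates receives $-2R$. These plans are enforceable.

For small $\beta$, the first promise outside the smaller cube lies in the larger one. From then on, use the equilibrium of Theorem 1 with that value. By Lemma 1, the whole profile is an equilibrium with value $v$.

Before the exit, the increments of $z_{t,i}=(v_{t,i}-v_i)/\beta$ are bounded by a constant $\Lambda$. Since $|v_{t,i}|\le R$, their conditional mean is at most $-1$ when $z_{t,i}\ge0$ and at least $1$ otherwise.

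Put $H=\delta/\beta-\Lambda$. An exit requires an interval, of some length $l$, during which a coordinate keeps its sign and moves outward by at least $H$. Its martingale part then moves by at least $H+l$. For a given interval, coordinate and sign, Azuma's inequality bounds the probability of this by

$$\exp\!\big(-(H+l)^2/(8\Lambda^2l)\big)\le\exp\!\big(-H/(2\Lambda^2)\big).$$

An exit by time $n$ therefore has probability at most $2Nn^2e^{-H/(2\Lambda^2)}$. Since $H$ has order $1/(1-\gamma)$, the claim follows for small $c$. ∎

## 6 Loss Aversion and Social Isolation

We now allow noisy monitoring. All agents use (2) with the same parameters, and we write $\rho_\lambda$ for their certainty equivalent.

**Assumption 3.** Each of $w^\pm$ is continuously differentiable on $(0,1)$, with $w'(p)\ge c_0>0$ and $\min(p,1-p)\,w'(p)\le C_0w(p)$.

The conventional weights satisfy this assumption. Indeed,

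$$\frac{w_\chi'(p)}{w_\chi(p)}=\frac\chi p-\frac{p^{\chi-1}-(1-p)^{\chi-1}}{p^\chi+(1-p)^\chi}$$

is positive and at most $2/\min(p,1-p)$. For $\chi<1$, the derivative tends to infinity at both endpoints.

In a *participation game*, each agent either isolates itself ($a_i=0$) or participates ($a_i=1$). For some cost $c>0$, the rewards satisfy

$$r_i(s,\mathbf 0)=0,\qquad r_i(s,0,a_{-i})\ge0,\qquad r_i(s,1,a_{-i})\le r_i(s,0,a_{-i})-c.$$

The game has *precision at most* $\eta$ if, for every $i$ and all arguments,

$$|P(y,s'\mid s,1,a_{-i})-P(y,s'\mid s,0,a_{-i})|\le\eta\,P(y,s'\mid s,0,a_{-i}).$$

For a one-state participation game, let $r^j$ be the reward vector when only $j$ participates. Let $J$ be the matrix with columns $r^j$. Call the game *productive* if:

- $J$ is invertible;
- $Jt$ is strictly positive for some strictly positive vector $t$;
- the graph with an edge $j\to i$ whenever $r^j_i>0$ is strongly connected.

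An example is the NAMG $r_i=\sigma_i-ca_i$, where $\omega$ is irreducible and stochastic and $c\in(0,1)$ is not an eigenvalue of $\omega$.

Since $\rho_\lambda$ is nonincreasing in $\lambda$, we can define a threshold that does not depend on the game:

$$\lambda_c(N)=\sup\{\lambda:\ (1,\dots,1)\text{ admits a bet under }\rho_\lambda\}.$$

**Theorem 4** (Isolation threshold). *Suppose Assumption 3 holds.*

1. *Let $\lambda>\lambda_c(N)$. There is $\eta_0>0$, depending only on $N,R,c$ and the preferences, with the following property. In every participation game of precision at most $\eta_0$, and for every $\gamma$, the only equilibrium behavior is isolation by all agents at all histories.*
2. *Let $\lambda<\lambda_c(N)$. Consider a productive game with signals $y=(y_1,\dots,y_N)$, where each bit $y_j$ independently equals $a_j$ with probability $\theta\in(1/2,1)$. Some strictly positive vector belongs to $\mathcal E_\gamma$ for all $\gamma$ close to 1.*

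The signals in part 2 have precision tending to zero as $\theta\downarrow1/2$. Both parts thus apply to the same games, so the threshold is sharp.

*Proof of part 1.* Permanent isolation is an equilibrium with value zero. Every equilibrium has nonnegative values, because isolation guarantees nonnegative rewards. Let $m\ge0$ be the supremum of $\sum_iV_i$ over all equilibria and initial states.

Fix $\varepsilon\in(0,1]$ and an equilibrium with $\sum_iV_i\ge m-(1-\gamma)\varepsilon$. For its first-period plan, put $X_i=r_i+x_i$ and $b=\gamma m/(1-\gamma)$. Then

$$\sum_iX_i\le NR+b,\qquad \sum_iU_i\ge b+m-\varepsilon\ge b-1. \tag{9}$$

All constants below depend only on $N,R,c$ and the preferences.

*Step 1: the risk borne by each agent is bounded.* Fix $\lambda'\in(\lambda_c,\lambda)$. Put $W_i=X_i-U_i$ and $\Delta_i=\rho_{\lambda'}(W_i)\ge0$. There is no bet at $\lambda'$, so (9) gives $\sum_i\Delta_i\le NR+1$. Using (1) and $G(W_i)=\lambda L(W_i)$,

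$$0=G(W_i-\Delta_i)-\lambda'L(W_i-\Delta_i)\ge(1-\lambda'/\lambda)G(W_i)-(1+\lambda')\Delta_i^\alpha.$$

Hence $G(W_i)=\lambda L(W_i)\le C_1$ for a constant $C_1$.

*Step 2: bounded risk cannot enforce participation.* Suppose agent $i$ participates with probability $q>0$, and that the precision is at most $\eta\le1/2$. Write $W=W_i$ and

$$W'=r_i(s,0,a_{-i})+x_i(o)-U_i.$$

Then $c\,a_i\le W'-W\le2R$. Let $P_0$ and $P_1$ be the laws of $(a_{-i},o)$ when $a_i=0$ and $a_i=1$. Its equilibrium law is $P_q=(1-q)P_0+qP_1$. Subscripts on $\mathbb{CPT}$ will indicate agent $i$'s participation probability. We show that $\mathbb{CPT}_0[W']>0$, which means that isolating is strictly profitable.

We first bound the gain from saving the cost. By Step 1 and $w^\pm(p)\ge c_0p$, there is a constant $C_2$ with $\mathbb P(|W|>C_2)\le1/6$. Since $P_1\le3P_q$,

$$P_1(|W'|\le C_2+2R)\ge1/2.$$

Let $u(t)=\operatorname{sign}(t)|t|^\alpha$, and let $c_1>0$ be the minimum of $u(t)-u(t-c)$ over $|t|\le C_2+2R$. We have $\mathbb{CPT}_q[W]=0$, $W'\ge W$ and $(w^\pm)'\ge c_0$. Therefore

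$$\mathbb{CPT}_q[W']\ge c_0\min(1,\lambda)\,\mathbb E[u(W')-u(W)]\ge c_2q, \tag{10}$$

where $c_2=c_0c_1\min(1,\lambda)/2$.

We next bound the effect of changing the law. If an event has probability $p$ under $P_0$, its probability under $P_q$ differs from $p$ by at most $q\eta\min(p,1-p)$. By Assumption 3, the two weighted probabilities differ by a factor of at most $e^{2C_0q\eta}$. Under $P_q$, we have $G(W')\le C_1+(2R)^\alpha$ and $\lambda L(W')\le C_1$. Consequently, for a constant $C_3$,

$$\mathbb{CPT}_0[W']\ge\mathbb{CPT}_q[W']-C_3q\eta\ge q\,(c_2-C_3\eta).$$

This is positive when $\eta\le\eta_0:=\min\{1/2,\,c_2/(2C_3)\}$, which contradicts enforceability.

*Step 3: conclusion.* All agents isolate in the first period, so $\sum_iX_i\le b$. There is no bet at $\lambda$, so $\sum_iU_i\le b$. By (9), $m\le\varepsilon$, and hence $m=0$. Every continuation of every equilibrium now attains the supremum $m$. Steps 1 and 2 therefore apply at every history. ∎

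*Proof of part 2.* The plan with isolation and zero transfers gives $k\ge0$. We claim that $k(\mu)>0$ whenever $\mu\ne0$ and $\mu\cdot Jt\ge0$. Any such $\mu$ has a positive coordinate.

If all coordinates are positive, combine isolation with a large multiple of a bet on the coin. This plan is enforceable, and it gives $k(\mu)=\infty$.

Otherwise, there are an agent $j$ and a vector $\zeta\ge0$ such that

$$\mu\cdot r^j>0,\qquad\zeta_j=1,\qquad\mu\cdot\zeta=0.$$

If $\mu\ge0$, strong connectivity gives an agent $j$ outside the support of $\mu$ with an edge into it, and we take $\zeta=e_j$. If $\mu$ has both signs, then $\mu^\top J\ne0$ and $\mu^\top Jt\ge0$ give $j$. When $\mu_j\ne0$, we balance it by a coordinate of the opposite sign.

Use the transfers $x=My_j\zeta$, so that $\mu\cdot x=0$. All agents other than $j$ isolate. This is optimal for them, since their actions do not affect $y_j$. Let $j$ play a best response, in which it isolates with probability $\varepsilon_M$. Then $y_j=1$ with probability $p_M=\theta-(2\theta-1)\varepsilon_M$. Comparison with sure participation gives $M(g(\theta)-g(p_M))\le2R$. Hence $\varepsilon_M\to0$ as $M\to\infty$.

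Put $X=M\zeta_i(y_j-g(p_M))$ and $D=-r^j_i\mathbf 1\{a_j=0\}$. Then

$$U_i=r_i^j+M\zeta_ig(p_M)+\rho_\lambda(X+D).$$

We show that the last term tends to zero. If $\zeta_i=0$, this follows from continuity. If $\zeta_i>0$, fix a number $h\ne0$. The two atoms of $X$ have order $M$, and $\mathbb{CPT}[X]=0$. So $\mathbb{CPT}[X-h]$ has the sign of $-h$ and magnitude $\Theta(M^{\alpha-1})$.

Adding $D$ changes tail probabilities by at most $\varepsilon_M$, and only at thresholds within $R$ of the two atoms of $X-h$. These thresholds have $d(t^\alpha)$-measure $O(M^{\alpha-1})$. By uniform continuity of $w^\pm$, the CPT value changes by $o(M^{\alpha-1})$. It therefore keeps its sign for large $M$. As $h$ is arbitrary, $\rho_\lambda(X+D)\to0$. Thus $\mu\cdot U\to\mu\cdot r^j>0$, which proves the claim.

By lower semicontinuity, $k$ is bounded below by some $k_0>0$ on the unit vectors with $\mu\cdot Jt\ge0$. Take $v=\varepsilon Jt$ with $0<|v|<k_0$. Then $k(\mu)-\mu\cdot v$ is positive and lower semicontinuous on the whole unit sphere. Hence $v\in\operatorname{int}K$, and Theorem 1 applies. ∎

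It remains to locate the threshold for the conventional weights.

**Theorem 5** (Size of the threshold). *Let $w^\pm=w_{\chi^\pm}$. If $\chi^+<\chi^-$, then $\lambda_c(N)=\infty$ for all $N\ge2$. If $\chi^+=\chi^-=\chi$, then $\lambda_c(2)=1$ and*

$$(N-1)^{1-\min(\alpha,\chi)}\le\lambda_c(N)\le4N^{1-\chi}\sum_{l=0}^{\lfloor\log_2N\rfloor}2^{l(\chi-\alpha)}.$$

*In particular, $\lambda_c(N)=\Theta(N^{1-\min(\alpha,\chi)})$ when $\alpha\ne\chi$.*

*Proof.* We use $p^\chi/2\le w_\chi(p)\le p^\chi$, and $w_\chi(p)/p^\chi\to1$ as $p\to0$. A nonzero vector $Z$ with $\sum_iZ_i=0$ is a bet if $G(Z_i)>\lambda L(Z_i)$ for each nonzero coordinate.

Suppose $\chi^+<\chi^-$. Let $Z_1=-Z_2$ equal $1$ and $-1$ with probability $p$ each, and zero otherwise. Both ratios $G/L$ equal $w^+(p)/w^-(p)$, which tends to infinity.

Now let $\chi^+=\chi^-=\chi$. For the lower bound, take disjoint events $E_j$ of probabilities $p_j=\varepsilon^j$. Put $m_j=p_j^{-\chi/\alpha}$ and $m_0=0$. On $E_j$, agent $j$ pays $m_j$ to a uniformly chosen other agent. As $\varepsilon\to0$, we have $L(Z_i)\to1$ and

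$$G(Z_i)\ge\sum_{j\ne i}w_\chi\!\Big(\frac{p_j}{N-1}\Big)(m_j^\alpha-m_{j-1}^\alpha)\longrightarrow(N-1)^{1-\chi}.$$

If the payment is instead split equally among the others, the same calculation gives $(N-1)^{1-\alpha}$.

For the upper bound, let $Z$ be a bet and put $W_i=Z_i-\rho_\lambda(Z_i)$. Then $\sum_iW_i<0$, so $\ell:=\sum_iL(W_i)>0$. Also $\sum_iG(W_i)=\lambda\ell$. For $N=2$, we have $G(W_1)\le L(W_2)$ and $G(W_2)\le L(W_1)$, which gives $\lambda\le1$.

For general $N$, define $\Phi(X)=\int_0^\infty\mathbb P(X>t)^\chi\,d(t^\alpha)$ on nonnegative lotteries. Choquet integrals with concave weighting are subadditive (see [11, Section 2.1]), and so is $t\mapsto t^\alpha$. Hence $\Phi$ is subadditive. Taking $X=\sum_i(W_i)_+\le\sum_i(W_i)_-$ gives $\Phi(X)\le2\ell$.

If at least $2^l$ coordinates of $W$ exceed $t>0$, then $X>2^lt$. Therefore

$$\sum_i\mathbb P(W_i>t)\le\sum_{l=0}^{\lfloor\log_2N\rfloor}2^{l+1}\,\mathbb P(X>2^lt).$$

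Concavity and subadditivity of $p\mapsto p^\chi$ give

$$\sum_i\mathbb P(W_i>t)^\chi\le2N^{1-\chi}\sum_l2^{l\chi}\,\mathbb P(X>2^lt)^\chi.$$

Integrating against $d(t^\alpha)$ yields $\lambda\ell\le2N^{1-\chi}\sum_l2^{l(\chi-\alpha)}\Phi(X)$, which proves the bound. ∎

**Remark 4** (*Conventional parameters*). The parameters $\chi^\pm=0.69$ and $\alpha=0.65$ displayed in [10] give $\lambda_c(N)=\Theta(N^{0.35})$. Enough loss aversion isolates any fixed community, while a large enough community overcomes any fixed loss aversion. The estimates $\chi^+=0.61$ and $\chi^-=0.69$ of [24] give $\lambda_c=\infty$, so part 2 of Theorem 4 then applies at every level of loss aversion.

## 7 Worked Example

Let $N\ge3$. In a one-state game, each agent names one of the vectors $\pm e_1,\dots,\pm e_N$. If at least $N-1$ agents name the same vector, it becomes the reward vector. Otherwise all rewards are zero. The classical feasible and individually rational set is the unit $\ell_1$ ball.

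No agent can change the outcome of a unanimous choice. So (8) holds for every unanimous choice and every direction, with transfers that depend only on the coin. With Lemma 2, this gives $k(\mu)=\infty$ if $\mu$ admits a bet and $k(\mu)=\|\mu\|_\infty$ otherwise.

A vector with $\|\mu\|_\infty=1$ is a convex combination of vectors obtained by zeroing coordinates of its sign pattern. Zeroing coordinates cannot create a bet. Hence

$$K=\{v:\ \nu\cdot v\le1\text{ for every }\nu\in\{-1,0,1\}^N\text{ that admits no bet}\}. \tag{11}$$

| Preferences | Limit set $K$ | Largest common value |
|---|---|---|
| Risk-neutral | $\lVert v\rVert_1\le1$ | $1/N$ |
| Identical, rank-dependent with $w_{0.69}$ | $\lVert v\rVert_\infty\le1$ and $v_i\pm v_j\le1$ for $i\ne j$ | $1/2$ |
| Distinct tail indices | $\lVert v\rVert_\infty\le1$ | $1$ |

To verify the middle row, note that $w(p)+w(1-p)<1$ on $(0,1)$ and $w(1/3)\approx0.349>1/3$. The pattern $(+,-)$ admits no bet, by monotonicity. Neither does $(+,+)$, because

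$$\rho(X)+\rho(-X)=\int_{\mathbb R}\big[w(\mathbb P(X>t))+w(\mathbb P(X\le t))-1\big]\,dt\le0.$$

Every other pattern with at least two nonzero entries contains $(-,-)$, $(+,+,+)$ or $(+,+,-)$. Let $E_1,E_2,E_3$ be a partition into equally likely events. Bets for these three patterns are, respectively,

$$(\mathbf 1_{E_1},-\mathbf 1_{E_1}),\qquad(\mathbf 1_{E_i}-\tfrac13)_{i\le3},\qquad(\mathbf 1_{E_1},\mathbf 1_{E_2},\mathbf 1_{E_1\cup E_2}).$$

These equilibria never react to past actions. They are Markov perfect once the internal state of Algorithm 1, which is here an exogenous Markov chain, is added to the state of the game.

**Corollary 2** (Scope of the classical folk theorem). *Let $N\ge3$ and let Assumption 1 hold. The set $K$ equals the classical feasible and individually rational set in every one-state game with observed actions if and only if every $\rho_i$ is the expectation.*

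*Proof.* Risk-neutral agents admit no bets, so Theorem 2 gives the classical set.

Conversely, suppose some direction admits a bet. Then so does some $\nu\in\{-1,1\}^N$. The vector $\nu/(N-1)$ satisfies (11) and lies outside the $\ell_1$ ball. So equality in all games requires that there be no bets.

The absence of $(+,-)$ bets forces all $\rho_i$ to coincide. The absence of $(+,+,-)$ and $(-,-,+)$ bets, applied to $(X,X',X+X')$, makes the common $\rho$ additive. Then $g$ is additive and increasing with $g(1)=1$, so $g(p)=p$. Every lottery is a constant plus a nonnegative combination of indicators. Hence $\rho=\mathbb E$. ∎

## 8 Conclusion and Future Works

We characterized the equilibrium values of patient nested CPT agents whenever the limit set has nonempty interior. The existence of a one-period bet decides both which feasibility constraints survive and whether loss aversion forces isolation.

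Several questions remain open. With multiple states, the finite scores in non-coordinate directions are given by (6) and not in closed form. Theorem 4 does not cover $\lambda=\lambda_c$. Our strategies use public signals, so agents that observe only their own neighborhoods need a separate analysis. Finally, we have not determined which of these equilibria learning algorithms select.
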